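\documentclass[a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\rank}{rank}
\newcommand{\Rk}[1]{$\textsc{Rank}_{#1}$-}

\begin{document}
\title{The Complexity of Choosing an Order of Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Games of Bounded Rank and Game Trees}
\maketitle

\begin{abstract}
Deciding whether some order of iterated elimination removes a given strategy from a two-player game is $NP$-complete, both for dominance (never worse, sometimes better) and for weak dominance (never worse). We show that the two problems are hard for different reasons. For dominance, the problem is in $P$ whenever both payoff matrices have bounded rank. With $N$ strategies it takes $N^{d+O(1)}$ comparisons, where $d$ is an ordinal parameter bounded by the sum of the two ranks; under the strong exponential time hypothesis this exponent is optimal up to an additive constant. For weak dominance, the problem is $NP$-complete already at rank $6$. For the normal forms of game trees with chance moves and imperfect information, it is $EXP$-complete for dominance, but $NEXP$-complete for weak dominance. In both settings we also classify strict dominance, simultaneous elimination and the elimination of never best responses.
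\end{abstract}

\section{Introduction}
A player may discard an option because another one is never worse and occasionally better. Such a reason can expire: once the opponent has discarded the replies that made the difference, the two options are tied. Whoever simplifies a game by iterated elimination therefore has to choose an order, and finding a good order is $NP$-hard. This paper determines how much there is to choose. The answer depends sharply on whether a tie is accepted as a reason for elimination.

A game is a pair $(A,B)$ of rational matrices of the same format, holding the payoffs of the row player and of the column player. We write $N$ for the number of rows plus the number of columns. A \emph{subgame} consists of a set $I$ of rows and a set $J$ of columns. We often treat it as a set of strategies, and call its members \emph{present}. The terminology is that of Pauly \cite{pauly}.\footnote{Many authors say \emph{weak dominance} for our dominance, and \emph{very weak dominance} for our weak dominance.}

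\begin{definition}[Domination]
A row $i'$ \emph{weakly dominates} a row $i\neq i'$ in $(I,J)$ if $A_{i'j}\geq A_{ij}$ for all $j\in J$. It \emph{dominates} $i$ if moreover one of these inequalities is strict, and \emph{strictly dominates} $i$ if all are. Columns are compared in the same way, using $B$.
\end{definition}

\begin{definition}[Modes of elimination]
Under \emph{strict dominance}, \emph{dominance} and \emph{weak dominance}, a step removes one strategy that is dominated in the respective sense by a present strategy. Under \emph{simultaneous dominance}, a step removes all strategies that are dominated by present strategies. Under \emph{elimination of never best responses}, a step removes a strategy which, against each present strategy of the opponent, earns less than some present alternative.

A subgame is \emph{reachable} if a sequence of steps leads to it from the whole game. It is \emph{irreducible} if no step removes anything from it.
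\end{definition}

The first four modes have \emph{mixed variants}, in which the dominating strategy may be a probability distribution on the other present strategies. Domination is by pure strategies unless we say otherwise. A \emph{belief} is a distribution on strategies of the opponent. Best responses are always taken among all strategies of the whole game.

\section{The Computational Problems}
\begin{definition}
Each of \textsc{Strict}, \textsc{Dominance}, \textsc{Weak}, \textsc{Simultaneous} and \textsc{Response} asks, given a game and a row $s$, whether $s$ is missing from some subgame reachable in the corresponding mode. The prefix \textsc{Z-} restricts a problem to zero-sum games. The prefix \Rk{r} restricts it to games with $\rank A\leq r$ and $\rank B\leq r$.
\end{definition}

The parameter which governs \textsc{Dominance} is finer than the rank.

\begin{definition}[Tie depth]
Let $\tau(A)$ be the largest length of a sequence of columns such that, for each column in it, some two rows of $A$ differ in that column and agree in all earlier ones. The \emph{tie depth} of $(A,B)$ is $\tau(A)+\tau(B^{\top})$.
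\end{definition}

The differences of these pairs of rows form a triangular system. Hence the tie depth is at most $\rank A+\rank B$. It can be much smaller: a game without ties has tie depth at most $2$.

\begin{definition}[Game trees]
The prefix \textsc{Tree-} means that the input is an explicitly given two-player game tree with information sets, perfect recall, rational payoffs and rational chance probabilities, together with a pure strategy $s$ of the first player. Elimination takes place in the normal form of the tree, whose entries are expected payoffs.
\end{definition}

\section{Previous and new Results}
The complexity of iterated elimination was studied by Knuth, Papadimitriou and Tsitsiklis \cite{kpt}, and by Gilboa, Kalai and Zemel \cite{gkz}, who proved a range of questions $NP$-complete for dominance and weak dominance alike. Conitzer and Sandholm \cite{cs} showed that \textsc{Dominance} is $NP$-complete, also in the mixed variant. Pauly \cite{pauly} examined all five problems according to the number of payoff values. In zero-sum games \textsc{Dominance} is in $P$ \cite{bbfh,pauly}, although reachability of a given subgame remains $NP$-complete \cite{bbfh}. These algorithms, like the order independence theorem of Marx and Swinkels \cite{ms}, exploit that a tie for one player is a tie for the other. We make no such assumption.

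For equilibria, both of our settings are familiar. An equilibrium can be found in polynomial time if both payoff matrices have bounded rank \cite{lmm}, and also in zero-sum game trees \cite{km}. For Bayesian games, it is shown in \cite{cs} that a single test for domination by a pure strategy is $NP$-complete, and that elimination can take exponentially many rounds. Ganzfried \cite{ganzfried} removes certain dominated \emph{actions} from a tree in polynomial time, which is a different procedure.

Our results are the last three lines of the following table. Each entry means completeness.
\begin{center}
\begin{tabular}{l|cccc}
 & \textsc{Response} & \textsc{Strict}, \textsc{Simult.} & \textsc{Dominance} & \textsc{Weak}\\
\hline
all games \cite{cs,pauly} & $NL$ & $P$ & $NP$ & $NP$\\
fixed rank $r\geq 6$ & $NL$ & $P$ & $\mathbf{P}$ & $\mathbf{NP}$\\
game trees & $PSPACE$ & $EXP$ & $\mathbf{EXP}$ & $\mathbf{NEXP}$\\
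zero-sum game trees & $PSPACE$ & $EXP$ & $EXP$ & $EXP$
\end{tabular}
\end{center}

The main point is the difference between the last two columns. It rests on Theorem \ref{main}: in a game of tie depth $d$, whatever an order of elimination removes under dominance is also removed by a greedy procedure that is given a list of at most $d$ strategies. This extends the idea of protecting one column, which Pauly uses for \textsc{Z-Dominance}. It follows that there are at most $(N+1)^d$ inclusion-minimal reachable subgames, and that eliminability, solvability and reachability of a given subgame are polynomial for fixed $d$. Theorem \ref{tight} shows that the exponent is right up to an additive constant: unconditionally for the number of subgames, and under the strong exponential time hypothesis for the time needed for \textsc{Dominance}.

The lower bounds for trees hold for Bayesian games with independent uniform types and two actions per player. The entries for trees remain valid for the mixed variants, except that we prove the upper bound for \textsc{Tree-Z-Weak} only for pure domination.

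\section{Complexity classes and their complete problems}
We refer to \cite{papadimitriou} for the classes used, and for the completeness of the monotone circuit value problem for $P$ and of \textsc{3SAT} for $NP$. The problem \textsc{CycleReach}, whether a cycle can be reached from a given vertex of a directed graph, is $NL$-complete \cite{pauly}.

The class $W[P]$ consists of the parameterized problems decidable in time $f(k)n^{O(1)}$ with $f(k)\log n$ nondeterministic bits, for computable $f$. Satisfiability of circuits $C$ with at most $k\log|C|$ inputs is complete for it \cite[Chapter 3]{fg}. The strong exponential time hypothesis (SETH) \cite{ip} implies that for no $\delta>0$ can satisfiability of circuits $C$ with $n$ inputs be decided in time $2^{(1-\delta)n}|C|^{O(1)}$.

In the next three problems, $D=\{-1,1\}^n$ with $n\geq1$. The first is $NEXP$-complete \cite[Chapter 20]{papadimitriou}.

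\begin{definition}
\textsc{Succinct 3SAT} asks whether a formula is satisfiable whose variables and clauses are indexed by $D$. The input is a circuit computing the three literals of a clause from its index.
\end{definition}

\begin{definition}
The input of \textsc{Support} is a circuit deciding a relation $\mathcal R\subseteq D^3$, and an element $c_0\in D$. A set $S\subseteq D$ is \emph{self-supporting} if for each $c\in S$ there are $a,b\in S$ with $(a,b,c)\in\mathcal R$. It is promised that every nonempty self-supporting set contains $c_0$, and the question is whether there is one.
\end{definition}

\begin{definition}
The input of \textsc{Orbit} is a circuit computing a partial map $F:D\to D$, and an element $c_0\in D$. It is promised that every cycle of $F$ contains $c_0$, and the question is whether there is one.
\end{definition}

\begin{lemma}
\textsc{Support} is $EXP$-hard, and \textsc{Orbit} is $PSPACE$-hard.
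\begin{proof}
A language in $EXP$ is decided by an alternating machine in polynomial space \cite{cks}. We may assume that every non-halting configuration has two successors, and that every transition increases a step counter, whose overflow causes rejection. Let $c_0$ be the initial configuration. Put $(a,b,c)$ into $\mathcal R$ if $c$ is existential and $a=b$ is a successor of $c$, or $c$ is universal and $a,b$ are its two successors, or $c$ is an accepting halting configuration and $a=b=c_0$.

If the machine accepts, the configurations from which it accepts form a self-supporting set. Conversely, let $S\neq\emptyset$ be self-supporting. By downward induction on the counter, the machine accepts from every member of $S$. Following successors inside $S$ leads to an accepting halting configuration, so $c_0\in S$.

For \textsc{Orbit}, take a deterministic machine with a step counter. Let $F$ map a non-halting configuration to its successor, and an accepting one to $c_0$.
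\end{proof}
\end{lemma}

\section{Inside $P$}
We begin with a standard observation, which is used throughout.

\begin{lemma}\label{replace}
Let $G$ be a reachable subgame, in any mode, pure or mixed.
\begin{enumerate}
\item In the four modes of domination, each strategy $x$ of the whole game has a \emph{replacement}: a present strategy (in the mixed variants, a mixture of such) that earns at least as much as $x$ against every present strategy of the opponent. In particular, $G$ contains a best response to every belief on present strategies.
\item If $G$ is irreducible, no present strategy is strictly dominated in $G$ by a strategy of the whole game.
\item Elimination of never best responses cannot remove $x$ if and only if $x$ begins an infinite sequence of strategies, each a best response to the next.
\end{enumerate}
\begin{proof}
We prove 1 by induction on the steps. When a single strategy is removed, substitute its dominator for it in the replacement. Before a simultaneous step, choose a replacement with the largest sum of payoffs against the present strategies; it uses no dominated strategy. For the modes of domination, 2 follows from 1. (If a mixture dominating $x$ uses $x$, drop $x$ from it and rescale.)

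In the fifth mode, a best response to $y$ is never removed while $y$ is present. Hence no member of a sequence as in 3 can be the first to go. Also, each strategy of an irreducible reachable subgame is a best response to a present strategy. This gives 2 and the other direction of 3.
\end{proof}
\end{lemma}

Until the end of Corollary \ref{algorithm}, the mode is dominance. Let $K$ be a set of strategies that are to be kept, and let $\pi=(\pi_1,\ldots,\pi_k)$ be a list of distinct strategies. Call a strategy \emph{protected} if it belongs to $K$ or to $\pi$. Consider the following procedure, with rounds $\ell=0,1,\ldots,k$:
\begin{quote}
\emph{As long as some unprotected strategy is dominated, eliminate the first such strategy. Then, if $\ell<k$ and $\pi_{\ell+1}$ is dominated and not in $K$, eliminate it and begin the next round. Otherwise stop.}
\end{quote}
The result $G(\pi,K)$ is a reachable subgame containing $K$.

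\begin{theorem}\label{main}
In a game of tie depth at most $d$, let $H\supseteq K$ be reachable under dominance. Then $G(\pi,K)\subseteq H$ for some list $\pi$ of length at most $d$. The same holds in the mixed variant with $d=\rank A+\rank B$.
\begin{proof}
Let $G_0,G_1,\ldots,G_L=H$ be an elimination sequence starting from the whole game. Write $G_t=(I_t,J_t)$, and let $e_t$ be the strategy removed in passing from $G_{t-1}$ to $G_t$.

Order the columns by taking first those of $H$, and then the others in the reverse order of their elimination. Every $J_t$ is an initial segment of this order. Go through the columns in this order, and \emph{mark} a column if some two rows of $A$ differ in it but agree in all columns marked so far. At most $\tau(A)$ columns are marked, and for every $t$:
\begin{equation}\label{marks}
\text{two rows that agree in the marked columns of $J_t$ agree in all columns of $J_t$.}
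\end{equation}
In the mixed variant, mark a column of $A$ if it is not a linear combination of those marked so far. Then at most $\rank A$ columns are marked, and (\ref{marks}) holds for mixtures of rows as well. Mark rows in the same way, using $B$.

\emph{Claim.} Let $t<L$, and let $G\subseteq G_t$ be a reachable subgame containing all marked strategies of $G_t$. If $e_{t+1}\in G$, then $e_{t+1}$ can be eliminated from $G$.

Say $e=e_{t+1}$ is a row, dominated in $G_t$ by $i$. By (\ref{marks}), $i$ is strictly better than $e$ in some marked column of $J_t$, and this column belongs to $G$. All columns of $G$ lie in $J_t$, so $i$ is at least as good as $e$ in each of them. Thus the replacement of $i$ in $G$ dominates $e$. This proves the claim.

Let $e_{t_1},\ldots,e_{t_q}$, with $t_1<\cdots<t_q$, be the marked strategies outside $H$. Let $\pi$ list them in this order, followed by the marked strategies in $H$. Put $t_0=0$ and $t_{q+1}=L+1$. We show by induction that the procedure begins each round $\ell\leq q$, and does so with a subgame of $G_{t_\ell}$. This is clear for $\ell=0$.

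Let $G$ be the subgame obtained in round $\ell$ when no unprotected strategy is dominated any more. It contains all marked strategies except $\pi_1,\ldots,\pi_\ell$, that is, all marked strategies of $G_{t_\ell}$. For $t_\ell\leq t\leq t_{\ell+1}-2$, the strategy $e_{t+1}$ is unmarked and lies outside $H\supseteq K$, so it is unprotected. If $G\subseteq G_t$, the claim therefore gives $e_{t+1}\notin G$, and so $G\subseteq G_{t+1}$. Consequently $G\subseteq G_{t_{\ell+1}-1}$.

If $\ell<q$, the claim now shows that $\pi_{\ell+1}=e_{t_{\ell+1}}$ is dominated in $G$. It is not in $K$, so the procedure removes it and begins the next round inside $G_{t_{\ell+1}}$. If $\ell=q$, we have $G\subseteq H$, and any further rounds only remove strategies.
\end{proof}
\end{theorem}

\begin{corollary}\label{algorithm}
A game of tie depth at most $d$ has at most $(N+1)^d$ inclusion-minimal subgames among those reachable under dominance.\footnote{An irreducible reachable subgame may properly contain another one. We do not bound the number of all irreducible reachable subgames.} Given $d$, each of the following can be decided with $O((N+1)^{d+4})$ comparisons and bookkeeping steps: whether a given set of strategies can be removed, whether a $1\times1$ subgame is reachable, and whether a given subgame is reachable. In particular, \Rk{r}\textsc{Dominance} is in $P$ for each fixed $r$, and so is its mixed variant.
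\begin{proof}
There are at most $(N+1)^d$ lists, and a run of the procedure takes $O(N^4)$ steps. Every inclusion-minimal reachable subgame is of the form $G(\pi,\emptyset)$, which settles the count and the first two questions. A subgame $H$ is reachable if and only if $G(\pi,H)=H$ for some $\pi$. In the mixed variant, domination is tested by linear programming \cite{cs}.
\end{proof}
\end{corollary}

We shall also need that \textsc{Z-Weak} is in $P$. This is stated in \cite{pauly}; we include a proof.\footnote{The algorithm for Theorem 6.3 in the preprint version of \cite{pauly} never uses $s$ as a dominator, which is not always sufficient. Let $A$ have the rows $s=(1,1,0,1,2)$, $(1,0,0,1,2)$, $(1,1,0,0,3)$, $(0,1,1,0,-1)$, $(0,0,1,1,-1)$, and let $B=-A$. The only possible first step removes row 2 by $s$. Afterwards column 2, row 4, column 4 and $s$ can be removed.}

\begin{lemma}\label{zweak}
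\textsc{Z-Weak} is in $P$.
\begin{proof}
Fix a row $s'\neq s$, allow only steps that spare $s$ and $s'$, and consider subgames up to isomorphisms fixing these two rows. Suppose that $e$ and $e'\neq e$ can each be removed from a subgame. By transitivity, each can still be removed after the other, unless they weakly dominate each other. In that case they give identical payoffs to both players, and the two steps have isomorphic results. By Newman's lemma (compare \cite{apt}), all maximal sequences of such steps end in isomorphic subgames. Weak domination persists when columns are removed. So $s$ can be eliminated by $s'$ if and only if $s'$ weakly dominates $s$ at the end of any one maximal sequence. Try every $s'$.
\end{proof}
\end{lemma}

\section{Hardness for bounded rank}
Our games encode circuits by the signs of quadratic polynomials. Obtaining low rank from polynomials with few sign changes is a device of Alon, Frankl and R\"odl \cite{afr}.

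There are \emph{items} $0,1,\ldots,n$, partitioned into \emph{groups}, which are labelled by distinct integers. Each strategy has a description $(g,\varepsilon,\rho)$, where $g$ is a group, $\varepsilon\in\{0,1,2\}$ and $\rho$ is an integer function on the items. Each player has
\begin{itemize}
\item every item as a strategy, with description $(g,0,0)$, where $g$ is its group;
\item an \emph{anchor} $(g,2,-1)$ for every group $g$;
\item some \emph{rules} $(g,\varepsilon,\rho)$ with $\varepsilon\leq1$ and $\rho(0)\geq0$, which may differ between the players.
\end{itemize}
Item $0$ is alone in its group, and this group has no rules. The payoffs of either player are:
$$\begin{array}{c|cc}
 & \text{against item } u & \text{against an anchor or rule of group } g'\\
\hline
(g,\varepsilon,\rho) & \rho(u) & \varepsilon-3(g-g')^2
\end{array}$$
The right part of this table has rank at most $3$. If all functions $\rho$ of a player are polynomials of degree at most $2$, that player's matrix therefore has rank at most $6$.

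\begin{lemma}\label{items}
In the four modes of pure domination, anchors and the two copies of item $0$ are never eliminated. In a reachable subgame, an item is weakly dominated exactly by the other items of its group, and by those rules $(g,\varepsilon,\rho)$ of its group for which $\rho\geq0$ on the opponent's present items.
\begin{proof}
Suppose that all anchors and both copies of item $0$ are present. Against the anchor of group $g$, strategies of group $g$ earn at least $0$ and all others at most $-1$. So weak domination occurs only within groups. The anchor of group $g$ is the unique best response to the opposing anchor of group $g$, so it stays. Against item $0$, anchors earn $-1$ and all other strategies at least $0$. So anchors weakly dominate nothing, and item $0$ stays too. Finally, a rule earns $\rho(u)$ more than an item of its group against item $u$, and $\varepsilon$ more against everything else.
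\end{proof}
\end{lemma}

Take a monotone circuit with fan-in at most $2$. Assign heights to its nodes that increase along edges, with the inputs at height $0$. Put each node on the level equal to twice its height, and replace each edge by a private path of unary \textsc{Or} gates through the levels in between. This multiplies the size by $O(\text{height})$. Now all edges join consecutive levels, and the output is on an even level. The nodes can be numbered by positive integers so that the two predecessors of each \textsc{And} gate are consecutive.

The nodes become items. Every gate forms a group of its own. The \emph{owner} of a node is the row player if its level is even, and the column player otherwise. For $j\in\{i,i+1\}$, the polynomial
$$\rho_{ij}(u)=2(u-i)(u-j)-1$$
is negative at $i$ and $j$, and positive at all other integers. The owner of an \textsc{And} gate $g$ with predecessors $i,i+1$ gets the rule $(g,1,\rho_{i,i+1})$. The owner of an \textsc{Or} gate $g$ gets the rule $(g,1,\rho_{ii})$ for each predecessor $i$. Let $s$ be the row player's item for the output. The groups and rules of the inputs, and any further items, will vary.

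\begin{lemma}\label{circuit}
Let $G$ be reachable in one of the four modes of pure domination. Make an input true if its row item is missing from $G$. If $s\notin G$, the circuit evaluates to true. If $G$ is irreducible, the converse holds.
\begin{proof}
By Lemma \ref{items}, the owner's item for a gate can be eliminated only when, for one of its rules $\rho_{ij}$, the opponent's items $i$ and $j$ are gone. The opponent is the owner of $i$ and $j$. Conversely, if these items are gone, the rule strictly dominates the item for the gate, and Lemma \ref{replace}.2 applies. Both statements follow by induction on the level.
\end{proof}
\end{lemma}

\begin{theorem}
For each fixed $r\geq6$, the problem \Rk{r}\textsc{Response} is $NL$-complete. The problems \Rk{r}\textsc{Strict}, \Rk{r}\textsc{Simultaneous} and \Rk{r}\textsc{Dominance} are $P$-complete, and \Rk{r}\textsc{Weak} is $NP$-complete.
\begin{proof}
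The upper bounds are in \cite{pauly} and Corollary \ref{algorithm}.

For $P$-hardness, put each input of a monotone circuit into its own group $g$, and give the row player the rule $(g,1,1)$ if the input is true. The row items of true inputs are strictly dominated, and those of false inputs are never eliminated. Apply Lemma \ref{circuit}.

For \textsc{Weak}, view a \textsc{3SAT} formula as a monotone circuit whose inputs are the literals. Let each pair of complementary literals form a group without rules. As in the $NP$-hardness proof of \cite{pauly}, the two row items of a pair weakly dominate each other, and by Lemma \ref{items} either one, but not both, can be eliminated. By Lemma \ref{circuit} and monotonicity, $s$ is eliminable if and only if the formula is satisfiable.

For \textsc{Response}, take an instance of \textsc{CycleReach} on the vertices $1,\ldots,n$. After replacing incoming edges by trees, all in-degrees are at most $2$. Both players have the strategies $0,\ldots,n$. Strategy $v$ earns $-(v-i)^2(v-j)^2$ against $u$, where $\{i,j\}$ is the set of predecessors of $u$, and $i=j=0$ if $u=0$ or there are none. The ranks are at most $5$. A vertex $v$ is a best response to $u$ if and only if $(v,u)$ is an edge. Apply Lemma \ref{replace}.3.
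\end{proof}
\end{theorem}

Next we show that Theorem \ref{main} does not guess more than it has to.

\begin{theorem}\label{tight}
Let $d\geq15$ be fixed.
\begin{enumerate}
\item For infinitely many $N$, some game of tie depth at most $d$ has $\Omega(N^{d-12})$ inclusion-minimal subgames among those reachable under dominance.
\item Under SETH, there is no $\delta>0$ for which \textsc{Dominance} can be decided in time $O(N^{d-12-\delta})$ on games of tie depth at most $d$.
\end{enumerate}
Moreover, \textsc{Dominance} is $W[P]$-complete with the parameter $\rank A+\rank B$, and it remains $NP$-complete if only $\rank B\leq6$ is required.
\begin{proof}
Take a monotone circuit with inputs $a_{m,i}$, where $1\leq m\leq k$ and $0\leq i<2^b$. Add items $w_{m,j}$ with the same ranges; for fixed $m$ they form \emph{block} $m$. All groups are singletons. For each $w_{m,j}$ the column player gets the rule $(g,1,1)$ in its group, so these columns can be eliminated at will. For each $a_{m,i}$ the row player gets a \emph{choice rule} $(g,0,\chi_{m,i})$ in its group, where
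$$\chi_{m,i}(w_{m,j})=\Lambda\bigl(2-(3(i-j)+1)^2\bigr),\qquad \Lambda=2n^2+2,$$
and $\chi_{m,i}$ vanishes outside block $m$. The displayed value is positive for $j=i$ and negative otherwise.

By Lemma \ref{items}, the row $a_{m,i}$ can be dominated only by its choice rule, and this happens exactly when $w_{m,i}$ is the only column left of block $m$. Thus at most one row $a_{m,i}$ is eliminated for each $m$, and every choice of one index $i$ for each $m$ can be realized. By Lemma \ref{circuit}, $s$ is eliminable if and only if some such choice satisfies the circuit.

\emph{Rank and tie depth.} We have $\rank B\leq6$ and $\rank A\leq3k+6$. We claim that $\tau(A)\leq k+6$. Take a sequence of columns as in the definition of $\tau(A)$. At most $3$ of them are anchors or rules, since these columns have rank at most $3$. At most $k$ of them are the first of their block in the sequence. Let $u$ be any other item in the sequence, and consider two rows that differ at $u$ and agree in all earlier columns.

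In a column of block $m$, the entry of a choice rule $\chi_{m,i}$ is shared by no other row. Indeed, it is a nonzero multiple of $\Lambda$, it determines $i$, and the rows that are not choice rules for block $m$ have entries of absolute value less than $\Lambda$. So neither of our two rows is a choice rule for a block visited before $u$. Since $u$ lies in such a block or in none, both rows agree with polynomials of degree at most $2$ on $u$ and on all items before it. Their difference is nonzero at $u$, so at most two items precede $u$. Hence there are at most $3$ such $u$, which proves the claim. The tie depth is therefore at most $k+12$.

\emph{Counting.} Take $k=d-12$ and no gates at all. Then $N=O(k2^b)$. Each of the $2^{bk}$ choices is realized in some inclusion-minimal reachable subgame, and no reachable subgame realizes two. This proves 1.

\emph{Reductions.} Let $C$ be an arbitrary circuit whose inputs are split into $k$ words of $b$ bits. By De Morgan's laws, make it monotone in its input literals. Replace each literal of word $m$ by a balanced \textsc{Or} tree over those $a_{m,i}$ for which the binary expansion of $i$ makes the literal true. The resulting game has $N\leq2^b|C|^{O(1)}$ strategies and entries of $O(\log N)$ bits, and $s$ is eliminable if and only if $C$ is satisfiable.

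For $k=d-12\geq3$ and $0<\delta<1$, an algorithm as in 2 would decide this in time $2^{b(k-\delta)}|C|^{O(1)}$, including the time to write down the game. This contradicts SETH. Taking $b=\lceil\log|C|\rceil$ gives $W[P]$-hardness, and membership follows by guessing the list in Theorem \ref{main}. Taking $b=1$ with unbounded $k$ gives the last statement.
\end{proof}
\end{theorem}

\section{$PSPACE$- and $EXP$-completeness}
The normal form of a tree is exponentially large, so guessing an order of elimination only puts \textsc{Tree-Dominance} into $NEXP$. Its rank, however, is small.

\begin{theorem}\label{upper}
\textsc{Tree-Response} is in $PSPACE$. \textsc{Tree-Strict}, \textsc{Tree-Simultaneous} and \textsc{Tree-Dominance} are in $EXP$, and \textsc{Tree-Weak} is in $NEXP$, also in the mixed variants. \textsc{Tree-Z-Weak} is in $EXP$.
\begin{proof}
A tree of size $L$ has $N=2^{O(L)}$ pure strategies. The contribution of one leaf to a payoff matrix is a constant, times the indicator that the row allows this leaf, times the indicator that the column allows it. So both ranks are at most $L$, and Theorem \ref{main} decides \textsc{Tree-Dominance} in time $2^{O(L^2)}$.

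For \textsc{Tree-Response}, guess $N+1$ terms of a sequence as in Lemma \ref{replace}.3, storing two at a time, and apply Savitch's theorem. For the other problems, write down the normal form. Then eliminate greedily, guess an order, or use Lemma \ref{zweak}, as appropriate.
\end{proof}
\end{theorem}

For the lower bounds we use \emph{binary Bayesian games}. Chance draws a type $p\in P$ for the row player and a type $q\in Q$ for the column player, uniformly and independently. Each player sees only their own type, and chooses to be active or passive. Pure strategies are thus sets $x\subseteq P$ and $y\subseteq Q$ of active types, which we identify with their indicator vectors.

We specify such a game by affine \emph{gains} $g_p(y)$ and $g_q(x)$ with integer coefficients. The expected payoffs are $\sum_px_pg_p(y)$ and $\sum_qy_qg_q(x)$. A tree with $4|P||Q|$ leaves realizes them, since any function $\sum\alpha_{pq}x_py_q+\sum\beta_px_p+\sum\gamma_qy_q$ is the average over $(p,q)$ of
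$$|P||Q|\alpha_{pq}x_py_q+|P|\beta_px_p+|Q|\gamma_qy_q.$$
Suppose that the coefficient of $y_q$ in $g_p$ is always the negative of the coefficient of $x_p$ in $g_q$. Then we use instead the zero-sum game in which the row player gets $\sum_px_pg_p(y)-\sum_qy_qg_q(\emptyset)$. In either game, activating a type changes its owner's payoff by its gain. These games will simulate the following kind of threshold network.

\begin{definition}[Ring]
A \emph{ring} has layers $t\in\mathbb Z/T\mathbb Z$, where $T\geq4$ is even. Layer $t$ has a set $W_t$ of \emph{wires}, and possibly some additional \emph{free wires}. A \emph{state} of the layer assigns $\pm1$ to all of them. Each $w\in W_t$ carries an affine form $\ell_w$ in the state of layer $t-1$, with constant term and coefficients $a_{wu}$ in $\{-1,0,1\}$. Let $S$ be a set of states of layer $t-1$, and $z$ a state of layer $t$.
\begin{enumerate}
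\item $S$ \emph{generates} $z$ if some $\zeta$ in the convex hull of $S$ has $z_w\ell_w(\zeta)\geq1$ for all $w\in W_t$.
\item $S$ \emph{admits} $z$ if for every $U\subseteq W_t$ some $\zeta\in S$ has $\sum_{w\in U}(z_w\ell_w(\zeta)-1)\geq0$.
\end{enumerate}
\end{definition}

Generation will describe best responses to beliefs, and admission will describe what survives strict dominance by pure strategies. We use only layers for which the two notions agree. For $a,b\in\{-1,1\}^k$, put $L(a)=(a,-a,\mathbf 1,\mathbf 1)$ and $R(b)=(\mathbf 1,\mathbf 1,b,-b)$, both of length $4k$.

\begin{lemma}\label{layers}
For each of the following layers, $S$ generates $z$ if and only if $S$ admits $z$, if and only if the stated condition holds.
\begin{description}
\item[Projection] Each $\ell_w$ is a coordinate of $\zeta$. The condition is that $(z_w)_{w\in W_t}=(\ell_w(\zeta))_{w\in W_t}$ for some $\zeta\in S$.
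\item[Gate] There is one wire copying each coordinate of $\zeta$, and one further wire with a form $\ell$. The condition for $z=(z',\sigma)$ is that $z'\in S$ and $\sigma\ell(z')\geq1$.
\item[Merge] Here $S$ must consist of states $L(a)$ and $R(b)$. There are $2k$ wires, with $\ell_i=\zeta_i-\zeta_{k+i}$ and $\ell_{k+i}=\zeta_{2k+i}-\zeta_{3k+i}$ for $i\leq k$. The condition for $z=(a,b)$ is that $L(a)\in S$ and $R(b)\in S$.
\end{description}
\begin{proof}
Each condition implies generation; for a merge, take the midpoint of $L(a)$ and $R(b)$. Generation implies admission by averaging. Now let $S$ admit $z$. For a projection, take $U=W_t$.

For a gate, taking for $U$ the copying wires gives $z'\in S$. Suppose $\sigma\ell(z')\leq0$, and take $U=W_t$. For $\zeta$ at Hamming distance $h$ from $z'$, the copying wires contribute $-2h$ and the last wire at most $2h-1$. So the sum is always negative, a contradiction.

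For a merge, the forms take the values $(2a',0)$ at $L(a')$ and $(0,2b')$ at $R(b')$. Let $U$ contain all wires but the last. The sum is at most $-1$ at every $R(b')$, and at most $-3$ at every $L(a')$ with $a'\neq a$. Hence $L(a)\in S$. Omitting the first wire instead gives $R(b)\in S$.
\end{proof}
\end{lemma}

Read $1$ as true. The forms $1-\zeta_i-\zeta_j$, $-\zeta_i$ and $1$ give gates for \textsc{Nand}, negation and a constant. The form $1+\zeta_i$ lets only states with $\zeta_i=1$ pass. So a circuit for a partial map $F$ yields a chain of gate layers, followed by a projection, which turns $S$ into $F(S)$. We say that this chain \emph{computes} $F$. Identity projections can be inserted to make $T$ even and at least $4$.

\paragraph{The game of a ring.} Even layers belong to the row player, and odd layers to the column player. The owner of layer $t$ has a \emph{flag type} $f_t$, two \emph{wire types} $(w,1)$ and $(w,-1)$ for each $w\in W_t$, and one \emph{free type} $e$ for each free wire $e$. For a strategy $y$, put $\zeta_w(y)=y_{(w,1)}-y_{(w,-1)}$ for wires and $\zeta_e(y)=2y_e-1$ for free wires. Let $h_t(y)$ count the flag and wire types of layer $t$ in $y$. For a strategy $y$ of the player who does not own layer $t$, and for $w\in W_t$, define
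\begin{align*}
d_t(y)&=|W_{t-1}|+1-h_{t-1}(y)+h_{t+1}(y),\\
c_t(y)&=1-y_{f_{t-1}}+y_{f_{t+1}},\\
\lambda_w(y)&=\ell_w(\zeta(y))-\sum_{v\in W_{t+1}}a_{vw}\zeta_v(y).
\end{align*}
Let $\nu$ be the total number of wires, including free ones. Then $c_t\geq0$ and $|\lambda_w|\leq\nu$. With $\kappa=\nu+2$ and $M=\kappa(\nu^2+1)$, the gains are
$$g_{f_t}=1-Md_t,\qquad g_{(w,\sigma)}=1-Mc_t+\kappa(\sigma\lambda_w-1),\qquad g_e=0.$$
Only adjacent layers interact. Let $p$ and $q$ be flag or wire types of layers $t$ and $t-1$, respectively. If one of them is a flag, $q$ has the coefficient $M$ in $g_p$, and $p$ has the coefficient $-M$ in $g_q$. If $p=(w,\sigma)$ and $q=(u,\sigma')$, these coefficients are $\kappa\sigma\sigma'a_{wu}$ and $-\kappa\sigma\sigma'a_{wu}$. Thus \emph{a ring without free wires gives a zero-sum game}.

A strategy $x$ \emph{displays} a state $z$ of layer $t$ if it contains $f_t$ and all $(w,z_w)$ with $w\in W_t$, and $\zeta_e(x)=z_e$ for the free wires of that layer. It is a \emph{clean copy} of $z$ if it contains no other flag or wire types. If its owner has no free types, there is just one clean copy, denoted by $[z]$.

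\begin{lemma}\label{complete}
Let $S$ generate a state $z$ of layer $t$, and choose a clean copy of each state in $S$. For some belief on the chosen strategies, the best responses are exactly the clean copies of the states that agree with $z$ on $W_t$.
\begin{proof}
Use the weights of a convex combination $\zeta$ that witnesses generation. Against a clean copy of a state $\zeta'$ of layer $t-1$, we have $d_t=c_t=0$ and $\lambda_w=\ell_w(\zeta')$ for $w\in W_t$. So the expected gains of $f_t$ and of $(w,z_w)$ are at least $1$, and that of $(w,-z_w)$ is at most $1-2\kappa$. For every other layer $t'$ of the same player, $d_{t'}\geq1$ and $c_{t'}\geq1$. Its flag and wire types therefore have gains of at most $1-M+\kappa\nu<0$. Free types have gain $0$.
\end{proof}
\end{lemma}

\begin{lemma}\label{sound}
Let $G$ be an irreducible reachable subgame, in any mode, pure or mixed. Let $S_t$ be the set of states of layer $t$ displayed by present strategies. Then $S_{t-1}$ admits every state in $S_t$.
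\begin{proof}
Let $x$ be present and $\emptyset\neq E\subseteq x$. By Lemma \ref{replace}.2, $x\setminus E$ does not strictly dominate $x$. Hence
\begin{equation}\label{witness}
\sum_{p\in E}g_p(y)\geq0\quad\text{for some present strategy $y$ of the opponent.}
\end{equation}
Since $g_{(w,1)}+g_{(w,-1)}\leq2-2\kappa<0$ everywhere, no present strategy contains both types of a wire. So $d_t(y)$ is a nonnegative integer for present $y$. If it is $0$, then $y$ displays some $\zeta\in S_{t-1}$ and $h_{t+1}(y)=0$, whence $c_t(y)=0$ and $\lambda_w(y)=\ell_w(\zeta)$ for $w\in W_t$.

Now let $x$ display $z\in S_t$, and let $U\subseteq W_t$. Applying (\ref{witness}) to $E=\{f_t\}\cup\{(w,z_w):w\in U\}$ gives a present $y$ with
$$0\leq1+\nu-Md_t(y)+\kappa\sum_{w\in U}(z_w\lambda_w(y)-1).$$
The last term is at most $\kappa\nu^2$, so $d_t(y)=0$. Therefore the sum equals $\sum_{w\in U}(z_w\ell_w(\zeta)-1)$ for some $\zeta\in S_{t-1}$. It is an integer and at least $-(1+\nu)/\kappa>-1$, so it is nonnegative.
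\end{proof}
\end{lemma}

\begin{theorem}\label{exp}
\textsc{Tree-Strict}, \textsc{Tree-Simultaneous}, \textsc{Tree-Dominance} and \textsc{Tree-Weak}, pure or mixed, are $EXP$-hard for zero-sum binary Bayesian games. For the same games, \textsc{Tree-Response} is $PSPACE$-hard.
\begin{proof}
Take an instance of \textsc{Support}. A \emph{request} is an element of $D\times\{L,R\}$, and a \emph{word} is a pair $(c,r)$ of some $c\in D$ and a request, written with $k=2n+1$ bits. We build a ring without free wires. Layer $0$ has $4k$ wires, and layer $1$ is a merge. The following layers, ending with layer $0$, compute the partial map
$$F\bigl((a,(c,\theta)),(b,r)\bigr)=\theta(c,r)\qquad\text{if }(a,b,c)\in\mathcal R,$$
where $\theta\in\{L,R\}$ is applied as an encoding. Let $s=[L(c_0,r_0)]$ for an arbitrary request $r_0$.

Suppose that $S\ni c_0$ is self-supporting. Let $Z_0$ consist of all $\theta(c,r)$ with $c\in S$. For $0<t<T$, let $Z_t$ consist of the states generated by $Z_{t-1}$. By Lemma \ref{layers}, $Z_{T-1}$ generates every state in $Z_0$. By Lemma \ref{complete}, each $[z]$ with $z\in Z_t$ is thus the unique best response to a belief on the clean copies of $Z_{t-1}$. While these are present, $[z]$ is not weakly dominated by any mixture of other strategies. So none of these strategies is ever eliminated, and $s$ is among them.

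Suppose that there is no nonempty self-supporting set, and take any irreducible reachable subgame. By Lemmas \ref{sound} and \ref{layers}, $S_0\subseteq F(S_1)$. In particular, $S_0$ has the form required for a merge, and each state in $S_1$ is a pair of words whose encodings lie in $S_0$. It follows that the first components of the words encoded in $S_0$ form a self-supporting set. So $S_0=\emptyset$, and $s$ has been eliminated.

For \textsc{Tree-Response}, take an instance of \textsc{Orbit}, close a chain computing $F$ to a ring, and let $s=[c_0]$. If $c_0$ lies on a cycle, each state met along this cycle is generated by the single preceding state. Lemma \ref{complete} then gives a cycle of best responses to pure strategies through $s$, so $s$ is never removed. If $F$ has no cycle, then $S_0\subseteq F(S_0)$ forces $S_0=\emptyset$, and $s$ is removed. Both $EXP$ and $PSPACE$ are closed under complement.
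\end{proof}
\end{theorem}

\section{$NEXP$-completeness}
Under weak dominance, a single indifferent type creates exponentially many ties, each of which can be broken independently. The ring turns these choices into an exponentially long certificate.

\begin{theorem}
\textsc{Tree-Weak}, pure or mixed, is $NEXP$-complete, even for binary Bayesian games.
\begin{proof}
Membership is in Theorem \ref{upper}. Take an instance of \textsc{Succinct 3SAT}. A \emph{label} is a triple $(\theta,m,v)$ with $\theta\in\{L,R\}$, $m\in\{\mathrm{seed},\mathrm{test}\}$ and $v\in D$. Encode the labels and one further symbol $\bot$ as distinct states of layer $0$. Fix a map from $\{-1,1\}^2$ onto $\{1,2,3\}$, so that each $\alpha\in\{-1,1\}^2$ \emph{selects} a literal from any clause.

Layer $1$ copies layer $0$ and has two free wires, so its states are pairs $(u,\alpha)$. There are no other free wires; in particular, the row player has no free types. The next layers compute the map sending $(u,\alpha)$ to $\theta(u,\alpha)$ if $u$ is a label with first entry $\theta$, and undefined otherwise. A merge follows. The remaining layers, ending with layer $0$, compute a partial map $F$, which is defined in two cases:
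\begin{enumerate}
\item The pair of $((L,\mathrm{seed},v),\alpha)$ and $((R,m,v'),\alpha')$ is mapped to $(\theta,m,v)$, where $\theta=L$ if $v'_1=1$ and $\theta=R$ otherwise.
\item The pair of $((L,\mathrm{test},v),\alpha)$ and $((R,\mathrm{test},v'),\alpha')$ is mapped to $\bot$, provided that the literal selected by $\alpha$ from clause $v$ has the variable $v'$, and is false when $v'$ gets the value $\alpha'_1$.
\end{enumerate}
We claim that $s=[\bot]$ can be eliminated if and only if the formula is satisfiable.

Suppose that a satisfying assignment is given. For $u=(L,\mathrm{test},v)$, let $\varphi(u)$ select a true literal of clause $v$. For $u=(R,\mathrm{test},v')$, let the first bit of $\varphi(u)$ be the value of $v'$. For all other states $u$ of layer $0$, choose $\varphi(u)\in\{-1,1\}^2$ arbitrarily. The columns fall into classes of four that differ only in the free types, and the members of a class weakly dominate each other. For each class, define $u$ by putting $u_w=1$ exactly for those $w\in W_1$ for which its members contain $(w,1)$. Eliminate all members except the one whose free wires have the values $\varphi(u)$. Then continue in any way to an irreducible subgame. In it, all states in $S_1$ have the form $(u,\varphi(u))$. No two such states fall under case 2. By Lemmas \ref{sound} and \ref{layers}, $\bot\notin S_0$, so $s$ has been eliminated.

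Suppose now that the formula is unsatisfiable. We show by induction on the steps that every reachable subgame contains the row $[u]$ whenever $u$ is a label or $\bot$. Let $G$ be a reachable subgame with this property. By Lemma \ref{replace}.1, $G$ contains a best response to each belief on present strategies. By Lemma \ref{complete}, it therefore contains, for each label $u$, a clean copy of some state $(u,\alpha_u)$ of layer $1$. Repeating this argument for the layers $2,\ldots,T-1$, we find in $G$ a clean copy of every state that is successively generated from these.

By case 1, every label is the value of $F$ at a pair of these states $(u,\alpha_u)$. So is $\bot$. Indeed, give each variable $v'$ the first bit of $\alpha_{(R,\mathrm{test},v')}$ as its value. Some clause $v$ is then false, and so is the literal that $\alpha_{(L,\mathrm{test},v)}$ selects from it; thus case 2 applies. By Lemma \ref{complete}, each of the rows $[u]$, including $[\bot]$, is the unique best response to a belief on the columns of $G$.

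If the next step removes a column, these rows remain. If it removes a row, all columns of $G$ remain. The new subgame then still contains a best response to each of these beliefs, by Lemma \ref{replace}.1, and so it contains every $[u]$. Hence $s$ is never eliminated.
\end{proof}
\end{theorem}

\section{Conclusions}
In unrestricted games in normal form, dominance and weak dominance look equally intractable. The demand for one strict inequality nevertheless changes what an order of elimination can express. Under dominance, an elimination is blocked only when the last strategy distinguishing two options disappears, and at most $d$ strategies have to be watched for this. Under weak dominance, every tie can be a separate decision.

The contrast is largest for game trees. An elimination sequence for a tree may be exponentially long. Under dominance, everything it removes is also removed by a sequence specified with polynomially many bits, whereas under weak dominance it can encode an arbitrary exponentially long certificate. Unless $EXP=NEXP$, there is no polynomial-time reduction from the second problem to the first. Neither problem is in $P$, even for zero-sum trees, whose equilibria are easy to compute.

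We have not determined the least rank at which \textsc{Weak} becomes $NP$-hard, nor whether \textsc{Tree-Weak} remains $NEXP$-hard under perfect information.

\end{document}
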